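# Two-Sided PAC-Bayes Generalization Bounds via Leave-One-Out Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Sun and Roy [32] proposed to sharpen PAC-Bayes bounds using the empirical "flatness" of the posterior. We show that, for log-concave Gibbs posteriors, flatness *determines* the generalization gap. Take any log-concave prior, bounded exp-concave training loss, bounded test loss and data distribution. With probability $1-\delta$ over $m$ examples, the gap differs from an explicit flatness statistic by $O(\sqrt{\log(1/\delta)/m})$. Equivalently, Bayesian leave-one-out cross-validation is, up to a constant, as accurate as an independent test set of size $m$. The constant depends only on the temperature and the curvature of the loss. It does not depend on the dimension, the prior or the distribution, and the gap itself may be of constant order. For Gaussian process classification with any bounded kernel, we prove the corresponding upper bound on the zero–one risk, and the two-sided bound in expectation. Neither log-concavity nor curvature can be dropped.

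## 1 Introduction

A PAC-Bayes bound [21, 8] controls the risk of a randomized predictor by its empirical risk and its KL divergence from a prior. Motivated by work on flat minima [11], Yang, Sun and Roy [32] added a third ingredient. Their *flatness* is essentially the posterior variance of the loss, averaged over the training examples. Their bound keeps the KL term, however, and we show in Section 4.2 that it follows from Catoni's bound. This leaves the question behind their work: does the flatness of a posterior tell us how well it generalizes?

There is reason to hope so. Watanabe [30, 31] showed that the same variance gives the leading term of the *expected* gap of a Bayesian posterior, and related it to leave-one-out cross-validation. Both quantities are now standard tools for evaluating Bayesian models [29]. But this theory fixes a finite-dimensional model and lets $m\to\infty$, so the expected gap is of order $1/m$.

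In an overparametrized model, each example can have a constant influence on its own prediction. The gap is then of constant order, and the KL divergence is proportional to $m$. Bounds based on KL divergence, uniform stability or privacy can miss the risk by a constant. We show that in convex models flatness still gives the gap of the realized posterior to within $O(m^{-1/2})$, with no assumption on the data distribution.

### 1.1 Contributions

i) We prove a concentration inequality for an empirical process reweighted by leave-one-out likelihood ratios. It allows the Gibbs posterior itself to serve as the PAC-Bayes prior. See Section 3.

ii) For log-concave priors and bounded exp-concave losses, we prove that the gap equals flatness up to a subgaussian error of order $m^{-1/2}$. The inequality holds for all posteriors at once, at the price of their divergence from the Gibbs posterior. See Theorem 4.3.

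iii) We give distribution-free guarantees for leave-one-out cross-validation in Gaussian process classification and Bayesian logistic regression, and for scores of the posterior predictive distribution. See Theorems 4.4 and 4.5.

iv) We show that the dependence on curvature is optimal, and that for general priors the gap can exceed any multiple of the flatness. See Section 4.1.

## 2 Background

Let $\mathcal D$ be a distribution on $\mathcal Z$, let $S=(z_1,\dots,z_m)\sim\mathcal D^m$, and let $\mathcal W$ be a space of hypotheses. Performance is measured by a *test loss* $f:\mathcal W\times\mathcal Z\to[0,1]$, such as the zero–one loss. All losses are jointly measurable. Write $f_i=f(\cdot,z_i)$. For a distribution $Q$ on $\mathcal W$, put
$$\mathcal L_{\mathcal D}(Q)=\mathbb E_{w\sim Q}\mathbb E_{z\sim\mathcal D}f(w,z),\qquad \hat{\mathcal L}_S(Q)=\frac1m\sum_{i=1}^m\mathbb E_Qf_i .$$
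Their difference is the *gap* of $Q$.

### 2.1 PAC-Bayes

PAC-Bayes bounds rest on the change-of-measure inequality
$$\mathbb E_QY\le \mathrm{KL}(Q\|P)+\log\mathbb E_Pe^{Y}.\tag{1}$$

**Theorem 2.1** (Catoni [8, Thm. 1.2.6]). *Fix a prior $P$, $t>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $Q$ satisfies*
$$\mathcal L_{\mathcal D}(Q)\le\frac1{1-e^{-t}}\Big[t\hat{\mathcal L}_S(Q)+\frac{\mathrm{KL}(Q\|P)+\log(1/\delta)}m\Big].$$

The $h$-flatness of [32] is
$$F_h(Q)=\frac1m\sum_{i=1}^m\mathbb E_Q\big[f_i-(1+h)\mathbb E_Qf_i\big]^2 .$$
In particular, $F_0(Q)=\frac1m\sum_i\mathrm{Var}_Q(f_i)$.

### 2.2 Leave-One-Out Viewpoint

Fix a prior $P$, a *training loss* $\ell:\mathcal W\times\mathcal Z\to[0,\infty)$ and an inverse temperature $\beta>0$. Write $\ell_i=\ell(\cdot,z_i)$. The Gibbs posterior of a finite sample $S$ is
$$G_S(dw)\propto\exp\Big(-\beta\sum_i\ell_i(w)\Big)P(dw),\qquad G_\emptyset=P .$$
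The losses are summed, so constant $\beta$ is the scaling of Bayesian inference.

Let $S\setminus i$ be the sample without $z_i$. As is well known [14], deleting an example reweights the posterior:
$$r_i:=\frac{dG_{S\setminus i}}{dG_S}=\frac{e^{\beta\ell_i}}{\mathbb E_{G_S}e^{\beta\ell_i}} .$$
The leave-one-out estimate is therefore a function of the single posterior $G_S$:
$$\mathrm{CV}_S:=\frac1m\sum_{i=1}^m\mathbb E_{G_{S\setminus i}}f_i=\frac1m\sum_{i=1}^m\mathbb E_{G_S}[r_if_i].$$

## 3 Extending the Leave-One-Out Viewpoint

Each term of $\mathrm{CV}_S$ is an unbiased estimate of the risk of $G_{S\setminus i}$, but the terms are dependent. The usual remedy is to bound the influence of one example on every other prediction. At constant $\beta$, this influence can be of constant order.

Instead, we draw $w\sim G_S$ and study the *leave-one-out process* $\sum_i r_i(w)g(w,z_i)$ under the joint law of $(S,w)$. We need only a condition on posterior covariances at the training points.

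**Definition 3.1.** A function $g:\mathcal W\times\mathcal Z\to[0,1]$ is *$v$-decorrelated* if the following holds for every finite sample $S$. The $r_i$ lie in $L^2(G_S)$, and for every $w\in\mathcal W$ the numbers $a_i=r_i(w)g(w,z_i)$ satisfy
$$\sum_ia_i^2+\mathrm{Var}_{G_S}\Big(\sum_ia_ir_i\Big)\le v\sum_ia_i .\tag{2}$$
Inside the variance, the $a_i$ are constants.

**Proposition 3.2** (Concentration of Leave-One-Out Processes). *Let $g$ be $v$-decorrelated, let $S\sim\mathcal D^m$ and let $w\sim G_S$. Put*
$$\mu(w)=\mathbb E_{z\sim\mathcal D}\,g(w,z),\qquad A=\sum_{i=1}^mr_i(w)g(w,z_i),\qquad V_g=A-m\mu(w).$$

*(a) For all $\tau,x>0$,*
$$\mathbb E\exp\Big(\frac{\tau A}{\mu(w)+v\tau}\Big)\le(1+\tau)^m,\qquad \mathbb P\big(V_g>2\sqrt{vmx}+vx\big)\le e^{-x}.$$

*(b) $\mathbb E|V_g|\le6\sqrt{vm}+2v$.*

*Outline of the proof.* The weight $r_j$ changes the joint law into one under which $z_j$ is independent of $w$ and the other examples. When we differentiate the moment generating function of $A$, we can therefore compare its $j$-th term with the same function at sample size $m-1$. By convexity, the errors in these comparisons add up to at most the quadratic form in (2), even when individual errors are large. The resulting differential inequality is solved by induction on the sample size.

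The second-moment version of this argument shows that the learning curve is nearly convex. It therefore has no large upward steps, which gives (b). The complete proof is in Appendix A.1. ∎

## 4 Two-Sided PAC-Bayes Bounds based on "Flatness"

**Definition 4.1** (Leave-One-Out Flatness). For a posterior $Q$, let
$$\Phi_S(Q)=\frac1m\sum_{i=1}^m\mathbb E_Q\big[(1-r_i)(1-f_i)\big].$$

Since $\mathbb E_{G_S}r_i=1$,
$$\Phi_S(G_S)=\frac1m\sum_{i=1}^m\mathrm{Cov}_{G_S}(r_i,f_i)=\mathrm{CV}_S-\hat{\mathcal L}_S(G_S).$$
This vanishes if the posterior is completely flat in the sense of [32], meaning that each $f_i$ is almost surely constant.

**Remark 4.2.** If $f=\ell$, the two notions of flatness agree up to a factor depending only on $\beta$:
$$(1-e^{-\beta})F_0(G_S)\le\Phi_S(G_S)\le(e^\beta-1)F_0(G_S).\tag{3}$$
To see this, let $G^t\propto e^{t\ell_i}G_S$. Then $\mathrm{Cov}_{G_S}(r_i,\ell_i)=\int_0^\beta\mathrm{Var}_{G^t}(\ell_i)\,dt$. The density $dG^t/dG_S$ lies in $[e^{-t},e^t]$, so the variance under $G^t$ is within these factors of the variance under $G_S$.

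Throughout, we write
$$\varepsilon_v(K)=\sqrt{8vK/m}+2vK/m .$$
Our main result follows.

**Theorem 4.3** (Flatness Equals the Gap). *Let $\mathcal W\subseteq\mathbb R^d$ be open and convex, and let $P$ have a positive log-concave density on $\mathcal W$. Suppose that each $\ell(\cdot,z)$ is $C^2$, takes values in $[0,1]$, and is $\alpha$-exp-concave for some $\alpha>0$:*
$$\nabla^2\ell\succeq\alpha\,\nabla\ell\,\nabla\ell^{\top}.$$
*Put $v=e^{2\beta}(1+\beta/\alpha)$. For every test loss $f$, distribution $\mathcal D$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every $Q$ satisfies*
$$\big|\mathcal L_{\mathcal D}(Q)-\hat{\mathcal L}_S(Q)-\Phi_S(Q)\big|\le2\,\varepsilon_v\Big(\mathrm{KL}(Q\|G_S)+\log\frac6\delta\Big).\tag{4}$$
*In particular,*
$$\big|\mathcal L_{\mathcal D}(G_S)-\mathrm{CV}_S\big|\le7\sqrt{\frac{v\log(6/\delta)}m}.\tag{5}$$

The test loss need not be convex or continuous, and the model need not be well specified. Two examples are:

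- Least squares over a convex set of linear predictors with residuals in $[-1,1]$, where $\alpha=1/2$.
- Bayesian inference for mixture weights, with component likelihoods in $[e^{-\beta},1]$ and a Dirichlet prior whose parameters are at least one. Here $\alpha=\beta$, for any number of components.

Take $f=\ell$ and any sequence of problems satisfying the theorem, with $\alpha,\beta$ fixed and $m\to\infty$. By (3) and (5), **the gap of the Gibbs posterior tends to zero in probability if and only if its flatness $F_0$ does.**

*Outline of the proof.* The negative log-density of $G_S$ has Hessian at least $\alpha\beta\sum_i\nabla\ell_i\nabla\ell_i^\top$. The gradient of $\sum_ia_ir_i$ is a linear combination of the same vectors $\nabla\ell_i$. These vectors cancel in the Brascamp–Lieb inequality, which yields (2) whatever their geometry. We apply Proposition 3.2 to $f$ and to $1-f$, and then use (1). The complete proof is in Appendix A.2. ∎

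Gaussian priors lead to unbounded training losses, and the logistic loss is not exp-concave on the whole line. Proposition 3.2 still applies, because an upper bound on the risk needs weights only where the hypothesis is correct.

**Theorem 4.4** (Gaussian Process Classification). *Let $\mathcal Z=\mathcal X\times\mathcal Y$ with $\mathcal Y$ finite. Under $P$, let $w:\mathcal X\times\mathcal Y\to\mathbb R$ be a Gaussian process with any mean and with*
$$\mathrm{Var}\big(w(x,y)-w(x,y')\big)\le\sigma^2\quad\text{for all }x,y,y' .$$
*Take $\beta=1$ and the softmax likelihood $e^{-\ell(w,(x,y))}=e^{w(x,y)}/\sum_{y'}e^{w(x,y')}$. Suppose that $1-f\le be^{-\ell}$, and put $v=2be^{9\sigma^2/2}$. For every $\mathcal D$, with probability at least $1-\delta$, every $Q$ satisfies*
$$\mathcal L_{\mathcal D}(Q)\le\hat{\mathcal L}_S(Q)+\Phi_S(Q)+\varepsilon_v\Big(\mathrm{KL}(Q\|G_S)+\log\frac2\delta\Big).$$
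*The bound is tight at the Bayesian posterior:*
$$\mathbb E\big|\mathcal L_{\mathcal D}(G_S)-\mathrm{CV}_S\big|\le8\sqrt{v/m}.$$

The zero–one loss of the classifier $x\mapsto\arg\max_yw(x,y)$ satisfies the condition with $b=|\mathcal Y|$. If the predicted label is sampled from the softmax, then $b=1$. Bayesian logistic regression with bounded features and a standard Gaussian prior is a special case, in every dimension. The proof is in Appendix A.3.

Bayesian practice often scores the predictive probability $p_S(z)=\mathbb E_{G_S}e^{-\beta\ell(\cdot,z)}$. The same covariance estimate covers this case, as we show in Appendix A.4.

**Theorem 4.5** (Predictive Scores). *Let $B=(\beta/\alpha)e^{4\beta}$ in the setting of Theorem 4.3, and $B=e^{9\sigma^2}$ in that of Theorem 4.4. For every $\mathcal D$ and every 1-Lipschitz $s:[0,1]\to\mathbb R$,*
$$\mathbb E\Big[\frac1m\sum_{i=1}^ms\big(p_{S\setminus i}(z_i)\big)-\mathbb E_{z\sim\mathcal D}\,s\big(p_S(z)\big)\Big]^2\le\frac{1+4B}m .$$

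In the setting of Theorem 4.3 we have $p_S\ge e^{-\beta}$. The logarithmic score is therefore included there, with an extra factor $e^{2\beta}$.

**Remark 4.6** (Non-convex Parameters). Suppose the model depends measurably on a further parameter $\theta$, such as a kernel or the hidden layers of a network. Assume the hypotheses of Theorem 4.3 or 4.4 hold for each $\theta$ with the same $v$. The tail bounds in the proofs can be integrated against any prior $\pi$ on $\theta$. The high-probability bounds over $Q$ then hold with $\pi(d\theta)G_{S,\theta}(dw)$ in place of $G_S$. A posterior $q(d\theta)G_{S,\theta}(dw)$ pays only $\mathrm{KL}(q\|\pi)$. For example, choosing among $N$ models by cross-validation costs $\log N$.

### 4.1 Necessity of the Assumptions

**Proposition 4.7.**

*(i) Let $0<\beta\le1$ and $0\le\alpha\le1/2$. For every $m$ there is a one-dimensional problem, with a log-concave prior and a loss $\ell\in[0,1]$ satisfying $\ell''\ge\alpha(\ell')^2$, in which the gap is zero and*
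$$\Phi_S(G_S)\ge\tfrac1{120}\min\big\{\beta,\sqrt{\beta/(\alpha m)}\big\}.$$

*(ii) For all $\beta,M>0$ and $\delta\in(0,1)$ there is $\gamma>0$ with the following property. For every large $m$ there is a problem with a finitely supported prior and a $\frac12$-exp-concave loss $f=\ell$, binary on the support of the prior, such that with probability at least $1-\delta$,*
$$\mathcal L_{\mathcal D}(G_S)-\hat{\mathcal L}_S(G_S)\ge\gamma/2,\qquad\max\{F_0(G_S),\Phi_S(G_S)\}\le\gamma/M .$$

The proof is in Appendix A.5. Sampling noise forces an error of order $m^{-1/2}$ even when $\ell\equiv0$. Together with (i), this shows that the rate $\sqrt{(1+\beta/\alpha)/m}$ in (5) is optimal when $\beta\le1$ and $\alpha\beta m\ge1$. The case $\alpha=0$ shows that convexity of the loss is not enough. Part (ii) shows that, for general priors, no high-probability bound of the form "constant times flatness, plus $o(1)$" holds for the gap of $G_S$.

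### 4.2 Comparison with Catoni's Bound

For binary losses, [32, Thm. 4.3] bounds the gap by
$$cF_h(Q)+\frac{2(1+16h^2c)}{h^4c\,m}\Big[3\,\mathrm{KL}(Q\|P)+\log\frac1\delta+5\Big],\qquad c>0,\ h\in(0,1).$$
Its authors ask whether it has a direct PAC-Bayes derivation. It does. For binary losses,
$$F_h(Q)=\hat{\mathcal L}_S(Q)-\frac{1-h^2}m\sum_i(\mathbb E_Qf_i)^2\ge h^2\hat{\mathcal L}_S(Q).$$
Since $1/(1-e^{-t})\le1+1/t$, Theorem 2.1 with $t=ch^2$ implies their bound.

Theorem 4.3 can improve on Catoni's bound by a constant for every choice of $t$. Let $P$ be uniform on $(0,1)^N$, let $z$ be uniform on $\{1,\dots,N\}$ with $N\gg m^2$, and let $f=\ell=w_z^2$. With high probability the $z_i$ are distinct. Each observed coordinate then has posterior density proportional to $e^{-\beta w^2}$. Hence the risk is $1/3-o(1)$, the gap tends to a positive constant, and $\mathrm{KL}(G_S\|P)=\kappa m$ for a constant $\kappa>0$.

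Put $u=1-e^{-t}$. By (1), $t\hat{\mathcal L}_S(G_S)+\kappa\ge-\log(1-u/3)$. So Catoni's bound is at least $\max\{1/3+u/18,\ \kappa/u\}$, which stays away from $1/3$ uniformly in $t$. The bound from (5) converges to $1/3$.

## 5 Related Work

The link between posterior variance and generalization is due to Watanabe [30, 31]. His asymptotic theory covers singular, non-convex models of fixed dimension. Opper and Winther [22] derived leave-one-out estimates for Gaussian process classifiers by mean-field methods, and Seeger [26] gave PAC-Bayes bounds for them in terms of divergence from the prior. Aminian et al. [1] characterize the gap of the Gibbs posterior exactly, but in expectation. Haddouche et al. [16] prove one-sided PAC-Bayes bounds in which flatness is measured by gradients.

The Gibbs posterior is $2\beta$-differentially private when $\ell\in[0,1]$, and Dziugaite and Roy [12] use privacy to justify data-dependent priors. Related bounds appear in [19, 25, 20]. These results, like those based on uniform stability [5, 13, 6], leave a worst-case allowance that does not vanish at constant $\beta$. Theorem 4.3 replaces that allowance by its observed value.

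Kearns and Ron [17] bound the error of leave-one-out estimates for Bayesian algorithms in terms of VC dimension. High-dimensional consistency is known for penalized point estimators under assumptions on the design [24, 23]; see Bellec [3] for recent results with Gaussian design. Bagging gives stability without distributional assumptions [28], but changes the algorithm. We know of no earlier $m^{-1/2}$ guarantee for these unmodified posteriors that is free of both dimension and distributional assumptions.

Several ideas in our proofs have earlier sources:

- Differentiating a moment generating function and decoupling one coordinate comes from Stein's method for concentration [9, 15].
- Log-concavity is used to prove decorrelation in spin glass theory [27, 2].
- The second-moment argument in Appendix A.4 follows the stability literature [13].
- The example in Proposition 4.7(ii) is a version of the random energy model [10].

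## 6 Conclusion

For log-concave Gibbs posteriors with curved losses, the generalization gap can be read from the flatness of the posterior on the training set. The accuracy is that of a test set of the same size, up to a constant, in every dimension.

Several questions remain. Our constants are exponential in $\beta$ and $\sigma^2$, and we do not know whether polynomial dependence is possible at $Q=G_S$. It would also be useful to have a version of (4) whose error shrinks with the risk, and an analogue for penalized point estimators. Finally, Proposition 3.2 does not use convexity. Proving (2) for a Bayesian neural network would extend the upper bound to that network, although Proposition 4.7 shows that some structure is needed.

## A Proofs

Throughout, $C_{ij}=\mathrm{Cov}_{G_S}(r_i,r_j)$, so that
$$1+C_{ij}=\mathbb E_{G_S}[r_ir_j]=\mathbb E_{G_{S\setminus j}}r_i>0 .$$
We also write $\psi(x)=2\sqrt{vmx}+vx$. This function is increasing and concave, and $\psi(2K)=m\,\varepsilon_v(K)$.

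### A.1 Proof of Proposition 3.2

For fixed $w$ and a sample $S$ of any size, write $a_i=r_i(w)g(w,z_i)$ and $A(S)=\sum_ia_i$. In $A(S\setminus j)$, the weights are recomputed for the smaller sample.

**Lemma A.1** (Deletion Inequality). *If $g$ is $v$-decorrelated, then*
$$\sum_ja_j\big(A(S)-A(S\setminus j)\big)\le vA(S).$$

*Proof.* For $i\ne j$, the weight of $z_i$ in the sample $S\setminus j$ is proportional to $r_i$ and has mean one under $G_{S\setminus j}$. It therefore equals $r_i/(1+C_{ij})$, which is at least $r_i(1-C_{ij})$. Hence
$$A(S)-A(S\setminus j)\le a_j+\sum_{i\ne j}a_iC_{ij}.$$
Multiply by $a_j\ge0$ and sum over $j$. Since $C_{jj}\ge0$, the result is at most the left side of (2). ∎

**Lemma A.2** (From Tails to PAC-Bayes). *Let $S\sim\mathcal D^m$ and $w\sim G_S$. Suppose $X=X(S,w)$ satisfies $\mathbb P(X>\psi(x))\le e^{-x}$ for all $x>0$. Then $\mathbb EX_+\le\psi(1)$. Moreover, with probability at least $1-\delta$ over $S$, every $Q$ satisfies*
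$$\mathbb E_QX\le m\,\varepsilon_v\big(\mathrm{KL}(Q\|G_S)+\log(2/\delta)\big).$$

*Proof.* The variable $Y=\psi^{-1}(X_+)$ is stochastically dominated by a standard exponential. Thus $\mathbb EY\le1$ and $\mathbb Ee^{Y/2}\le2$. Jensen's inequality gives the first claim.

By Markov's inequality, $\mathbb E_{G_S}e^{Y/2}\le2/\delta$ with probability at least $1-\delta$. On this event, (1) gives $\mathbb E_QY\le2(\mathrm{KL}(Q\|G_S)+\log(2/\delta))$. Finally, $\mathbb E_QX\le\psi(\mathbb E_QY)$. ∎

**Proof of (a).** Let $\rho_S=dG_S/dP$. For fixed $w$, define the positive linear functionals and their total masses
$$E_n[H]=\mathbb E_{S\sim\mathcal D^n}\big[\rho_S(w)H(S)\big],\qquad q_n(w)=E_n[1].$$
Since $\int q_n\,dP=1$, we may restrict attention to those $w$ for which every $q_n(w)$ is finite. By (2), $A^2\le n\sum_ia_i^2\le nvA$, so $0\le A\le nv$.

We have $\rho_Sr_j=\rho_{S\setminus j}$, and $z_j$ is independent of $S\setminus j$. Writing $\mu=\mu(w)$, we obtain, for bounded $H$,
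$$E_n\big[a_jH(S\setminus j)\big]=\mu\,E_{n-1}[H].\tag{6}$$

Let $N_n(\lambda)=E_n[e^{\lambda A}]$ for $\lambda\ge0$. Convexity of the exponential gives
$$e^{\lambda A(S)}\le e^{\lambda A(S\setminus j)}+\lambda\big(A(S)-A(S\setminus j)\big)e^{\lambda A(S)} .$$
Multiply by $a_j$, sum over $j$ and apply $E_n$. By (6) and Lemma A.1,
$$N_n'(\lambda)\le n\mu N_{n-1}(\lambda)+\lambda vN_n'(\lambda).$$
Substitute $\lambda(s)=(1-e^{-vs})/v$, which satisfies $\lambda'(s)=1-v\lambda(s)$. Then
$$\frac d{ds}N_n(\lambda(s))\le n\mu N_{n-1}(\lambda(s)),\qquad N_n(0)=q_n,\qquad N_0\equiv q_0 .$$
Integrating and using induction on $n$ gives, for all $s\ge0$,
$$N_n(\lambda(s))\le\sum_{k=0}^n\binom nk(s\mu)^kq_{n-k}(w).$$

If $\mu>0$, choose $s=v^{-1}\log(1+v\tau/\mu)$. Then $\lambda(s)=\tau/(\mu+v\tau)$ and $s\mu\le\tau$, so
$$E_m\Big[\exp\Big(\frac{\tau A}{\mu+v\tau}\Big)\Big]\le\sum_{k=0}^m\binom mk\tau^kq_{m-k}(w).$$
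This also holds if $\mu=0$, because then $A=0$ almost surely. Integrating against $P$ proves the first inequality in (a).

Use Markov's inequality and $(1+\tau)^m\le e^{\tau m}$. With probability at least $1-e^{-x}$,
$$A\le(\mu+v\tau)(m+x/\tau)\le m\mu+v\tau m+x/\tau+vx,$$
where we used $\mu\le1$. Taking $\tau=\sqrt{x/(vm)}$ proves the second inequality.

**Proof of (b).** By (6) and Lemma A.1, $E_n[A]=n\mu q_{n-1}$ and, for $n\ge2$,
$$E_n[A^2]\le\sum_jE_n\big[a_jA(S\setminus j)\big]+vE_n[A]\le n^2\mu^2q_{n-2}+vn\mu q_{n-1}.$$
Expanding $E_n[(A-n\mu)^2]\ge0$ and dividing by $n^2\mu$ gives
$$\mu\,(q_n-2q_{n-1}+q_{n-2})\ge-vq_{n-1}/n .$$
This is also true when $\mu=0$.

Put $\bar\mu_n=\int\mu q_n\,dP\in[0,1]$ and $d_n=\bar\mu_n-\bar\mu_{n-1}$. Integrating the last display gives $d_n\ge d_{n-1}-v/n$. Hence $d_{m+j}\ge d_m-jv/m$. Summing over $0\le j<k$,
$$1\ge kd_m-\frac{k(k-1)v}{2m}.$$
The choice $k=\lceil\sqrt{2m/v}\,\rceil$ yields $d_m\le\sqrt{2v/m}$. Therefore $\mathbb EV_g=-md_m\ge-\sqrt{2vm}$. By (a) and Lemma A.2,
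$$\mathbb E|V_g|=2\,\mathbb E(V_g)_+-\mathbb EV_g\le2\psi(1)+\sqrt{2vm}\le6\sqrt{vm}+2v.\qquad∎$$

### A.2 Proof of Theorem 4.3

We use the Brascamp–Lieb inequality [7] in the following form [4, Sec. 2]. Let $\nu$ have density $e^{-H}$ on an open convex set, where $H$ is $C^2$ and $\nabla^2H\succ0$. Then every continuously differentiable $\varphi\in L^2(\nu)$ satisfies
$$\mathrm{Var}_\nu(\varphi)\le\mathbb E_\nu\big\langle(\nabla^2H)^{-1}\nabla\varphi,\nabla\varphi\big\rangle .$$

**Lemma A.3** (Decorrelation). *Let $\nu$ have density proportional to $\exp(-U-\beta\sum_i\ell_i)$ on an open convex set $\mathcal W\subseteq\mathbb R^d$, where $U$ is finite and convex. Suppose each $\ell_i$ is $C^2$ and $\nabla^2\ell_i\succeq\alpha_i\nabla\ell_i\nabla\ell_i^\top$ for a continuous function $\alpha_i>0$. Let $r_i\in L^2(\nu)$ be a constant multiple of $e^{\beta\ell_i}$. Then, for all real $a_i$,*
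$$\mathrm{Var}_\nu\Big(\sum_ia_ir_i\Big)\le\beta\sum_ia_i^2\,\mathbb E_\nu\big[r_i^2/\alpha_i\big].$$

*Proof.* Let $\varphi=\sum_ia_ir_i$, $\Gamma=\beta\sum_ia_i^2r_i^2/\alpha_i$ and $H=U+\beta\sum_i\ell_i$. First suppose that $U$ is smooth with $\nabla^2U\succ0$. For every vector $u$, Cauchy–Schwarz gives
$$\langle\nabla\varphi,u\rangle^2=\Big(\beta\sum_ia_ir_i\langle\nabla\ell_i,u\rangle\Big)^2\le\Gamma\cdot\beta\sum_i\alpha_i\langle\nabla\ell_i,u\rangle^2\le\Gamma\cdot u^\top\nabla^2H\,u .$$
Taking $u=(\nabla^2H)^{-1}\nabla\varphi$ shows that the Brascamp–Lieb integrand is at most $\Gamma$.

In general, condition $\nu$ on a bounded open convex set whose closure lies in $\mathcal W$. On this set, $\varphi$ and $\Gamma$ are bounded. Also, $U$ is a uniform limit of smooth functions with positive definite Hessian, obtained by mollifying and adding a small quadratic. So the inequality holds for the conditioned measure. Now let the set increase to $\mathcal W$. ∎

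We turn to the theorem. Here $r_i\le e^\beta$ and $\mathbb E_{G_S}r_i=1$, so $\mathbb E_{G_S}r_i^2\le e^\beta$. Lemma A.3 gives, for all real $a_i$,
$$\mathrm{Var}_{G_S}\Big(\sum_ia_ir_i\Big)\le\frac{\beta e^\beta}\alpha\sum_ia_i^2 .\tag{7}$$
The numbers in Definition 3.1 satisfy $0\le a_i\le e^\beta$. Hence every $g$ with values in $[0,1]$ is $v$-decorrelated.

Let $R=\sum_i(r_i-1)$. The definitions give
$$m\big(\mathcal L_{\mathcal D}(Q)-\hat{\mathcal L}_S(Q)-\Phi_S(Q)\big)=\mathbb E_QV_{1-f},\qquad -V_{1-f}=V_f-R.\tag{8}$$
By Proposition 3.2, both $V_{1-f}$ and $V_f$ satisfy the hypothesis of Lemma A.2. We check that $-R$ does too.

Fix $S$ and let $\Lambda(t)=\log\mathbb E_{G_S}e^{-tR}$, so that $\Lambda(0)=\Lambda'(0)=0$. Each $r_i$ is convex. For $t\ge0$, Lemma A.3 therefore applies to $\nu_t\propto e^{-tR}G_S$, and gives
$$\Lambda''(t)=\mathrm{Var}_{\nu_t}(R)\le(\beta/\alpha)e^{2\beta}m\le vm .$$
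Thus $\Lambda(t)\le vmt^2/2$, and $\mathbb P(-R>\sqrt{2vmx})\le e^{-x}$. Since $\sqrt{2vmx}\le\psi(x)$, the hypothesis holds.

Apply Lemma A.2 to these three variables with $\delta/3$ in place of $\delta$. Together with (8), this proves (4).

For (5), take $Q=G_S$ and put $y=v\log(6/\delta)/m$. If $\sqrt y\le1/7$, the right side of (4) is $2\sqrt{8y}+4y\le7\sqrt y$. Otherwise (5) holds because its left side is at most one. ∎

### A.3 Proof of Theorem 4.4

Fix a sample with $z_i=(x_i,y_i)$. The functions $r_i$ depend on only finitely many values of the Gaussian process. To compute their posterior moments, we may therefore write
$$w(x_i,y)=c_{iy}+\langle\xi,\phi_{iy}\rangle,$$
where $\xi$ is a finite-dimensional standard Gaussian vector under the prior, and $\|\phi_{iy}-\phi_{iy'}\|\le\sigma$.

Let $\pi_i$ be the softmax distribution at $x_i$, and let $\bar\phi_i=\sum_y\pi_i(y)\phi_{iy}$. Differentiating in $\xi$ gives $\nabla\ell_i=\bar\phi_i-\phi_{iy_i}$, so $\ell_i$ is $\sigma$-Lipschitz. Keeping only the term $y=y_i$ in the Hessian,
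$$\nabla^2\ell_i=\sum_y\pi_i(y)(\phi_{iy}-\bar\phi_i)(\phi_{iy}-\bar\phi_i)^\top\succeq e^{-\ell_i}\,\nabla\ell_i\nabla\ell_i^\top .$$

The posterior density of $\xi$ has the form $e^{-H}$ with $\nabla^2H\succeq I$. Under such a density, every $\sigma$-Lipschitz $\varphi$ satisfies $\mathbb Ee^{t(\varphi-\mathbb E\varphi)}\le e^{t^2\sigma^2/2}$ for all real $t$ [18, Ch. 5]. Jensen's inequality gives $r_i\le\exp(\ell_i-\mathbb E_{G_S}\ell_i)$. Hence
$$\mathbb E_{G_S}r_i^2\le e^{2\sigma^2},\qquad\mathbb E_{G_S}r_i^3\le e^{9\sigma^2/2},\qquad\mathbb E_{G_S}\log r_i\ge-\sigma^2/2 .\tag{9}$$

Put $p_i=1/\mathbb E_{G_S}e^{\ell_i}\le1$, so that $e^{-\ell_i}=p_i/r_i$. Lemma A.3 with $\alpha_i=p_i/r_i$ gives, for all real $a_i$,
$$\mathrm{Var}_{G_S}\Big(\sum_ia_ir_i\Big)\le e^{9\sigma^2/2}\sum_i\frac{a_i^2}{p_i}.\tag{10}$$

Now take $g=1-f$. Then $0\le a_i\le br_i(w)e^{-\ell_i(w)}=bp_i$. So the left side of (2) is at most $b(1+e^{9\sigma^2/2})\sum_ia_i$, and $1-f$ is $v$-decorrelated.

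The high-probability bound follows from Proposition 3.2(a), Lemma A.2 and the first identity in (8). By Proposition 3.2(b),
$$\mathbb E\big|\mathcal L_{\mathcal D}(G_S)-\mathrm{CV}_S\big|\le\min\big\{1,\ 6\sqrt{v/m}+2v/m\big\}\le8\sqrt{v/m}.\qquad∎$$

### A.4 Proof of Theorem 4.5

Fix a sample of size $n\ge2$, and put $p_i=p_{S\setminus i}(z_i)=1/\mathbb E_{G_S}e^{\beta\ell_i}\le1$. For $i\ne j$,
$$p_{S\setminus\{i,j\}}(z_i)=\frac{p_i}{1+C_{ij}} .$$
By (7) and (10), $\mathrm{Var}_{G_S}(\sum_iu_ip_ir_i)\le\Lambda\|u\|^2$ for all $u$. Here $\Lambda=\beta e^\beta/\alpha$ in the first setting and $\Lambda=e^{9\sigma^2/2}$ in the second. Taking $u_i=p_iC_{ij}$ gives
$$\|u\|^2=\mathrm{Cov}_{G_S}\Big(\sum_iu_ip_ir_i,\ r_j\Big)\le\|u\|\sqrt{\Lambda\,\mathrm{Var}_{G_S}(r_j)} .$$
Hence $\sum_i(p_iC_{ij})^2\le\Lambda\,\mathrm{Var}_{G_S}(r_j)$.

In the first setting, $\mathrm{Var}_{G_S}(r_j)\le e^\beta$ and $1+C_{ij}\ge e^{-\beta}$. In the second, (9) and Jensen's inequality give $\mathrm{Var}_{G_S}(r_j)\le e^{2\sigma^2}$ and $1+C_{ij}\ge e^{-\sigma^2}$. In both,
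$$\sum_{i\ne j}\big(p_{S\setminus i}(z_i)-p_{S\setminus\{i,j\}}(z_i)\big)^2=\sum_{i\ne j}\Big(\frac{p_iC_{ij}}{1+C_{ij}}\Big)^2\le B .$$
By exchangeability and the Lipschitz property,
$$e_n:=\mathbb E_{S\sim\mathcal D^n}\big[s(p_{S\setminus1}(z_1))-s(p_{S\setminus\{1,2\}}(z_1))\big]^2\le\frac B{n-1}.$$

Now let $S\sim\mathcal D^m$ and $T(S)=\mathbb E_z\,s(p_S(z))$. Put $\eta_i=s(p_{S\setminus i}(z_i))-T(S\setminus i)$, and let $\eta_i^j$ be the same quantity computed after deleting $z_j$. Both have mean zero over $z_i$ given the other examples, and $\eta_i^j$ does not depend on $z_j$. Thus, for $i\ne j$,
$$\mathbb E\eta_i\eta_j=\mathbb E(\eta_i-\eta_i^j)(\eta_j-\eta_j^i)\le e_m .$$
The inequality uses Cauchy–Schwarz and the fact that centering reduces second moments.

Since $\mathbb E\eta_i^2\le1/4$, we get $\mathbb E(\frac1m\sum_i\eta_i)^2\le(\frac14+B)/m$. Jensen's inequality also gives $\mathbb E(T(S\setminus i)-T(S))^2\le e_{m+1}\le B/m$. The mean squared error is therefore at most $2(\frac14+B)/m+2B/m\le(1+4B)/m$. ∎

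### A.5 Proof of Proposition 4.7

**(i)** Let $\mathcal Z$ be a single point, so the gap is zero. Put $\eta=\min\{1,(\alpha\beta m)^{-1/2}\}$ and $\mathcal W=(0,\eta)$. Take
$$\ell(w)=\frac{w+\alpha w^2}2,\qquad P(dw)\propto e^{\beta mw/2}dw,\qquad f(w)=\mathbf 1\{w>\eta/2\}.$$
Then $\ell\in[0,1]$, $\ell'\in[\frac12,1]$ and $\ell''=\alpha\ge\alpha(\ell')^2$.

The posterior density is proportional to $e^{-\alpha\beta mw^2/2}$, so it is at least $e^{-1/2}/\eta$ on $\mathcal W$. All the weights $r_i$ equal one function $r$, whose derivative is at least $\beta e^{-\beta}/2$. For independent $w,w'\sim G_S$,
$$\Phi_S(G_S)=\mathbb E\big[(r(w)-r(w'))\mathbf 1\{w>\eta/2>w'\}\big]\ge\frac{\beta e^{-\beta}}2\cdot\frac\eta{8e}\ge\frac{\beta\eta}{120}.$$

**(ii)** Let $z$ be uniform on $\{0,1\}^N$, and let $\ell(w,z)=\langle w,z\rangle^2$ on the probability simplex. Let $P$ be uniform on the $N$ vertices. Each vertex has risk $1/2$. Their numbers of training errors $X_1,\dots,X_N$ are independent $\mathrm{Bin}(m,1/2)$ variables. Denote the mass function of this law by $q$.

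Fix a small $\gamma>0$, and put $k_0=\lfloor(\frac12-\gamma)m\rfloor$ and $F=\mathbb P(X_1\le k_0)$. For each fixed $j$, as $m\to\infty$,
$$\frac{q(k_0+j+1)}{q(k_0+j)}\to\frac{1+2\gamma}{1-2\gamma}<e^{5\gamma}.$$
Summing a geometric series gives $\liminf F/q(k_0)\ge(1+2\gamma)/(4\gamma)$. Together with the log-concavity of $q$, this shows that for large $m$,
$$q(x+j)\le4\gamma Fe^{5\gamma j}\qquad\text{for all }x\le k_0,\ j\ge0 .$$

Put $T=\log(3/\delta)$, $N=\lceil T/F\rceil$ and $J=\lfloor\gamma^{-1/2}\rfloor$. Then $NF\le2T$. The expected number of pairs $k\ne l$ with $X_k\le k_0$ and $X_l=X_k+j$ is therefore at most $16T^2\gamma e^{5\gamma j}$. For small $\gamma$, each of the following events fails with probability at most $\delta/3$.

1. Some $X_k$ is at most $k_0$. The failure probability is at most $e^{-T}$.
2. No pair $k\ne l$ has $X_k\le k_0$ and $0\le X_l-X_k\le J$. The failure probability is $O(T^2\sqrt\gamma)$.
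3. The sum $\sum_{k\ne l}\mathbf 1\{X_k\le k_0,\ X_l-X_k>J\}e^{-\beta(X_l-X_k)}$ is at most
$$\omega:=\frac{48T^2\gamma}\delta\sum_{j>J}e^{-(\beta-5\gamma)j}.$$
This follows from Markov's inequality.

On all three events, $G_S$ puts mass at least $1-\omega$ on the vertex with the fewest errors. Hence the gap is at least $\gamma-\omega$, and $F_0(G_S)\le\omega$. By (3), $\Phi_S(G_S)\le(e^\beta-1)\omega$. Since $\omega/\gamma\to0$ as $\gamma\to0$, a sufficiently small $\gamma$ gives the claim. ∎
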